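# The Heisenberg constant of Hamiltonian learning with limited control: small overhead requires broken or delayed ergodicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the cost of learning $n$ Hamiltonian coefficients depends on the available control, to leading order in the root-mean-square error $\epsilon$ per coefficient. Each allowed control sequence defines a convex body, the set of possible time averages of the $n$ terms. We prove that the optimal total evolution time satisfies $\epsilon T\to\kappa$. Here $n\kappa^2$ is the lowest Dirichlet eigenvalue of the best Minkowski average of these bodies at long times, for the worst-case Hamiltonian. State preparation and measurement are free, and the number $L$ of evolution intervals per experiment grows arbitrarily slowly, with $L=o(1/\epsilon)$. The lower bound also holds for bounded $L$, and it covers adaptive and biased protocols.

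This yields a quantitative form of a conjecture of Dutkiewicz, O'Brien and Schuster. A protocol with overhead $\Gamma=\epsilon T$ must use a control under which $\Omega(n/\Gamma^2)$ terms store independent bits in their time averages, with margin $\Omega(1/\Gamma)$, for a time $1/(L\epsilon\,\mathrm{poly}(n,\Gamma))$. Static controls that leave every eigenstate thermal to accuracy $n^{-1/2}$ force an overhead of order $\sqrt n$ as $\epsilon\to0$, up to a logarithm. This threshold is sharp: for bounded-degree Hamiltonians, weak static control of all terms and thermal states alone achieve overhead $\mathcal O(\sqrt n)$.

---

The precision with which a Hamiltonian can be learned depends on what the experimentalist can do while it acts. With enough control, the coefficients of a local Hamiltonian can be found to error $\epsilon$ in evolution time proportional to $1/\epsilon$, the Heisenberg limit, with a prefactor at most logarithmic in the system size [1–3]. Without control the time can grow as $1/\epsilon^2$ [1]. Many intermediate forms of control have since been studied, each with its own protocol and analysis [4–8].

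Dutkiewicz, O'Brien and Schuster suggested a principle behind such results [1]. They showed that the eigenstate thermalization hypothesis (ETH) obstructs learning without control, and observed that their algorithm works by postponing thermalization. They conjectured that this is unavoidable: an efficient Heisenberg-limited protocol for a many-body system has to break ergodicity, or at least delay it.

In this work we make that principle exact. For any family of Pauli terms and any set of allowed controls, we express the optimal prefactor of $1/\epsilon$ through the failure of the controlled dynamics to forget its initial state. The formula assumes neither locality nor the ETH, and its upper and lower bounds agree including the constant.

Convex geometry then settles the conjecture and identifies what "efficient" must mean in it. An overhead well below $\sqrt n$ requires the system to act as a memory for many bits. At overhead $\sqrt n$, the memory of its temperature is enough.

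## 1 Background and problem definition

The unknown Hamiltonian is
$$H(\mathbf u)=\sum_{a=1}^n u_aP_a,\qquad \mathbf u\in\Theta ,$$
where the $P_a$ are distinct non-identity Pauli operators on $N$ qubits and $\Theta\subset(-1,1)^n$ is open and convex.

A *run* is an evolution for some duration $t$ under $H(\mathbf u)+H_c(s)$, where the control $H_c(s)$ is known. A *control model* is any set of runs that is closed under restriction to subintervals of time. Controls may be static or time dependent, weak or strong, local or global. They may involve pulses and ancillas, and they absorb any known part of the Hamiltonian.

An *experiment* prepares an arbitrary state of the system and a memory, applies at most $L$ runs separated by arbitrary unitaries, and ends with an arbitrary measurement. A *protocol* chooses its experiments adaptively. The three models of Ref. [1] are special cases:

- No control is $H_c=0$ with $L=1$.
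- Discrete control is $H_c=0$ with general $L$.
- Continuous control is $H_c=\sum_ac_aP_a$, $|c_a|\le1$, with $L=1$.

The cost $T$ of a protocol is the total duration of its runs, in the worst case over measurement outcomes. Its estimate $\tilde{\mathbf u}$ has *error* $\epsilon$ at $\mathbf u$ if
$$\frac1n\,\mathbb E\|\tilde{\mathbf u}-\mathbf u\|_2^2\le\epsilon^2 .$$
A bound on the maximum RMS error, the metric of Ref. [1], implies this one, so our lower bounds apply to that metric too. We call $\Gamma=\epsilon T$ the *overhead*. We write $T^*(\epsilon,L)$ for the optimal cost of achieving error $\epsilon$ throughout $\Theta$.

The *profile* of an initial state $\rho$ in a run $r$ is the vector of time averages
$$x_a=\frac1t\int_0^t ds\,\mathrm{Tr}[P_a\,\rho(s)],\qquad a=1,\dots,n .$$
As $\rho$ varies, the profiles fill a compact convex set $\mathcal N_r(\mathbf u)\subset[-1,1]^n$. This set records what the terms $P_a$ remember about the initial state. For a long run of a thermalizing Hamiltonian it collapses onto the convex hull of one curve, the Gibbs profiles. For frozen spins with $P_a=Z_a$ it is the whole cube.

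## 2 Results

We state the results informally here. Formal statements and proofs are in the appendices.

For a convex body $\mathcal K$, let $\lambda(\mathcal K)$ be the lowest eigenvalue of $-\nabla^2$ on $\mathcal K$ with Dirichlet boundary conditions. Define
$$\kappa_\tau(\mathbf u)=\inf\sqrt{\frac1n\,\lambda\Big(\sum_jp_j\,\mathcal N_{r_j}(\mathbf u)\Big)} .\tag{1}$$
The sum is a Minkowski sum. The infimum is over finite lists of allowed runs of duration at least $\tau$, and over probability vectors $p$. The quantity $\kappa_\tau$ is nondecreasing in $\tau$. Let $\kappa_\infty(\mathbf u)$ be its limit, and define the *Heisenberg constant* $\kappa=\sup_{\mathbf u\in\Theta}\kappa_\infty(\mathbf u)$, which may be infinite.

**Theorem 1 (informal).** *Fix the terms $P_a$ and any control model. If $L\to\infty$ and $L\epsilon\to0$ as $\epsilon\to0$, then*
$$\epsilon\,T^*(\epsilon,L)\longrightarrow\kappa .$$
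*The lower bound requires only $L\epsilon\to0$.*

Both halves hold at finite precision. With relative tolerance $\eta$, every protocol has overhead at least $(1-\eta)\kappa_\tau$, where $\tau=1/(L\epsilon\,\mathrm{poly}(n,\Gamma,1/\eta))$ (Appendix C). Conversely, for any $\tau$, overhead $(1+\eta)\sup_{\mathbf u}\kappa_\tau$ is achievable with $L\le T/\tau+\mathrm{poly}(n,\Gamma,1/\eta)$ (Appendix B).

The Laplacian appears because the accumulated profile plays the role of a position, whose conjugate momentum is $\mathbf u$. The dynamics confines this position to a box, and the mean squared error is the kinetic energy. Thermalization makes the box thin.

For a compact set of static controls, $\kappa_\infty$ is obtained by replacing $\mathcal N_r$ in Eq. (1) with the set of profiles of stationary states. It is therefore determined by eigenstate expectation values alone.

Our second result is the conjecture of Ref. [1].

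**Theorem 2 (informal).** *In any control model, suppose a protocol with overhead $\Gamma$ has error $\epsilon$ on a ball of radius $\epsilon\,\mathrm{poly}(n,\Gamma)$ around $\mathbf u$. Then one of its runs contains an interval of duration at least $1/(L\epsilon\,\mathrm{poly}(n,\Gamma))$ with the following property. There are a set $S$ of $\Omega(n/\Gamma^2)$ terms and thresholds $\theta_a$ such that, for every choice of signs $s_a$, some initial state has a profile with*
$$s_a(x_a-\theta_a)=\Omega(1/\Gamma)\qquad\text{for all }a\in S .$$

At constant overhead, an extensive number of terms must hold independent bits with constant contrast. For static controls there is a matching statement about the spectrum. Call a state *$\gamma$-thermal* if its expectation values of the $P_a$ are within RMS distance $\gamma$ of those of some Gibbs state of the controlled Hamiltonian.

**Theorem 3 (informal).** *Consider a compact set of static controls on the $N$ qubits. Suppose overhead $\Gamma$ is achievable as $\epsilon\to0$ with $L\epsilon\to0$. Then for every $\mathbf u\in\Theta$ there is a control for which the eigenspaces containing a state that is not $(c/\Gamma)$-thermal have total dimension at least*
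$$e^{cn/\Gamma^2}-4nN ,$$
*where $c>0$ is a universal constant.*

If every allowed control leaves all eigenstates $n^{-1/2}$-thermal, it follows that $\Gamma=\Omega(\sqrt{n/\log(4nN)})$. Polynomially many exceptional eigenstates, such as a tower of scars, change only the constant. Phase transitions are allowed, and nothing is assumed about off-diagonal matrix elements. Appendix D also gives a finite-time version.

The threshold $\sqrt n$ cannot be raised.

**Theorem 4 (informal).** *Suppose each term overlaps a bounded number of others, and allow the static controls $\sum_ac_aP_a$ with $|c_a|\le b$, for any $0<b\le1$. Then $\kappa=\mathcal O(\sqrt n/b)$. This bound uses only the profiles of high-temperature Gibbs states and their mixtures.*

Gibbs states are stationary however chaotic the dynamics is. The conjecture therefore holds when "efficient" means an overhead well below $\sqrt{n/\log(4nN)}$. If any polynomial overhead counts as efficient, no failure of thermalization is needed.

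Three examples illustrate the formula (Appendix E).

- The continuous controls of Ref. [1] have exactly the same Heisenberg constant as unrestricted control.
- For one qubit in an unknown field, with static control fields of strength at most $b$, we have $\kappa_\infty=\pi/\sqrt3$ when $b\ge\|\mathbf u\|_2$. The constant is at least twice this as soon as $b<\|\mathbf u\|_2$.
- For an open XX chain with unknown on-site fields, static on-site controls that leave every mode spread evenly over $\ell$ sites force $\kappa_\infty=\Omega(\sqrt\ell)$.

## 3 Comparison to previous work

**Protocols with restricted control:** The Heisenberg limit has been reached with fast single-qubit pulses [2], with cancellation of the estimated Hamiltonian [1, 3], and with widely spaced operations [7, 8]. Static single-qubit fields suffice for a constant number of qubits [5]. They also suffice for geometrically local systems, with logarithmic overhead, by means of prethermal symmetries [6]. Theorem 2 shows that some long-lived memory is necessary at such overheads. These protocols are far more practical than ours, which optimizes evolution time only.

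**Lower bounds:** Ref. [1] bounds the quantum Fisher information under unitary invariance or a random-matrix form of the ETH. Without control it obtains $T=\Omega(\epsilon^{-2})$, a rate that we do not rederive. For thermalizing continuous control, it argues that many distinct control settings are needed; our bound concerns the total time. Ref. [4] trades evolution time against the number of control operations, and Ref. [5] trades it against field strength for a single qubit. Ref. [9] proves bounds that grow with the number of parameters under unrestricted control. To our knowledge, no earlier result gives matching bounds for a general control model.

**Sharp constants in metrology:** Górecki, Demkowicz-Dobrzański, Wiseman and Berry derived the factor $\pi$ in the single-parameter Heisenberg limit from the finite bandwidth of the amplitudes [10]. Multiparameter versions with commuting generators lead to a particle in a box [11], and a Dirichlet eigenvalue also governs port-based teleportation [12]. For noncommuting generators, Fourier support in the joint numerical range is a classical property of the Weyl calculus [13].

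Our lower bound builds on these ideas. The exact bandwidth, however, does not detect restrictions on control. The new step is to show that, near any given Hamiltonian, almost all Fourier weight lies close to the much smaller time-averaged body. This holds for adaptive protocols with any number of experiments.

**Ingredients of the protocol:** We use Fourier readout of a linear phase as in Jordan's gradient algorithm [14], trusted reversal of an estimated evolution [15], and a repetition schedule from robust phase estimation [1, 16].

## 4 Discussion

At leading order, a control is useful for learning only through the time averages it lets the system retain. Equation (1) turns the search for an optimal protocol into a question about those averages. It also works in reverse: a learning guarantee with small overhead proves that the controlled system thermalizes slowly.

The results have three limitations. The delay in Theorem 2 loses a polynomial factor in $n$, so it is informative when $\epsilon$ is polynomially small. A version uniform in the system size remains open. The matching protocol entangles the inputs of many runs and may need circuits of exponential size. Finally, at $L=1$ our lower bound holds, but we do not claim it is attained.

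## Appendix A: Preliminaries

We drop boldface for vectors. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for operators, and $\mathbb B$ is the closed unit ball of $\mathbb R^n$. The letters $c,C$ denote positive universal constants that may change between lines.

### A.1 Runs and protocols

**Definition 5 (Run).** A run $r$ of duration $t_r>0$ consists of a piecewise continuous control Hamiltonian on $[0,t_r]$ and finitely many instantaneous unitaries. Both are independent of $u$, and act on the system and a finite-dimensional ancilla. The set $\mathcal N_r(u)$ consists of the profiles of all initial states of the system and ancilla.

**Definition 6 (Protocol).** A protocol is a decision tree of finite depth. Each internal node is an experiment with at most $L$ allowed runs, a separable memory, and countably many outcomes. Only classical information passes between experiments. Each leaf carries an estimate. The durations along every branch sum to at most $T$.

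We may take initial states to be pure, and treat random choices as measurement outcomes. The tree defines outcome probabilities for every $u\in\mathbb R^n$.

If a run $r$ is cut into consecutive runs $r_j$, splitting the time integral gives
$$t_r\,\mathcal N_r\subset\sum_jt_{r_j}\mathcal N_{r_j}.\tag{2}$$
Any run of duration at least $\tau_0$ can be cut into pieces with durations in $[\tau_0,2\tau_0]$.

### A.2 Convex bodies

For a compact convex set $\mathcal K$, let $h_{\mathcal K}(v)=\max_{x\in\mathcal K}v\cdot x$. This support function is additive under Minkowski sums, and inclusion of sets is equivalent to inequality of support functions. A common summand can therefore be cancelled from an inclusion.

The *Gaussian width* is $w(\mathcal K)=\mathbb E\,h_{\mathcal K}(g)$, with $g$ a standard Gaussian vector. It is also additive.

We have
$$\lambda(\mathcal K)=\inf\Big\{\int\|\nabla f\|^2:\ f\in H^1_0(\operatorname{int}\mathcal K),\ \int|f|^2=1\Big\},$$
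with $\lambda=\infty$ if the interior is empty. The infimum is unchanged if $f$ takes values in a Hilbert space. The eigenvalue is translation invariant, decreases as the set grows, and satisfies $\lambda(s\mathcal K)=s^{-2}\lambda(\mathcal K)$.

Hardy's inequality on convex domains [17] states that $\int\|\nabla f\|^2\ge\frac14\int|f|^2/\operatorname{dist}(x,\partial\mathcal K)^2$. Hence
$$\mathcal K\text{ contains a ball of radius }\frac1{2\sqrt{\lambda(\mathcal K)}}.\tag{3}$$

**Lemma 7.** *If $\lambda(\mathcal K+\zeta\mathbb B)\le\mu^2$ and $\zeta\mu\le1/4$, then $\sqrt{\lambda(\mathcal K)}\le(1+4\zeta\mu)\mu$.*

*Proof—* By Eq. (3) and cancellation, $\mathcal K$ contains a ball of radius $1/(2\mu)-\zeta\ge1/(4\mu)$. So $\zeta\mathbb B$ lies in a translate of $4\zeta\mu\,\mathcal K$, and $\mathcal K+\zeta\mathbb B$ lies in a translate of $(1+4\zeta\mu)\mathcal K$. Monotonicity and scaling give the claim. ∎

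**Lemma 8.** *Every compact convex set $\mathcal K$ satisfies $\sqrt{\lambda(\mathcal K)/n}\ge n/(3w(\mathcal K))$.*

*Proof—* We may assume $\mathcal K$ has interior. Let $R\mathbb B$ have the same volume. Urysohn's inequality gives $w(\mathcal K)\ge R\,\mathbb E\|g\|\ge R\sqrt{n/2}$. The Faber–Krahn inequality gives $\lambda(\mathcal K)\ge\lambda(R\mathbb B)$, and Cheeger's inequality gives $\lambda(R\mathbb B)\ge n^2/(4R^2)$. Combine these and use $2\sqrt2<3$. ∎

### A.3 Response to a change of parameters

**Lemma 9.** *Let $U(u)$ be an evolution of total duration $t$, made of runs and known unitaries. Let $\psi$ be a unit vector, and let $x$ be its profile over this evolution at $u_0$. Then $V(z)=U(u_0)^\dagger U(u_0+z)$ is entire in $z\in\mathbb C^n$, and $\|V(z)\|\le e^{t\|z\|_1}$. For real $\delta,v$ and $z=\delta+iv$,*
$$\big|\langle\psi|V(\delta)|\psi\rangle-e^{-it\,\delta\cdot x}\big|\le nt^2\|\delta\|^2,\tag{4}$$
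$$\|V(z)\psi\|^2\le\exp\big(2t\,v\cdot x+6nt^2\|z\|^2\big).\tag{5}$$

*Proof—* Let $P_a(s)$ be the Heisenberg operators at $u_0$, and let $\bar P_a$ be their time averages. Then
$$V(z)=\mathcal T\exp\Big(-i\int_0^tz\cdot P(s)\,ds\Big).$$
Put $\theta=t\|z\|_1$, so that $\theta^2\le nt^2\|z\|^2$. The Dyson series gives analyticity and the norm bound.

For real $z$ the evolution is unitary. Both terms on the left of Eq. (4) are then within $\theta^2/2$ of $1-it\,\delta\cdot x$.

For Eq. (5), first let $\theta\le1$. Then $V=1-it\,z\cdot\bar P+R$ with $\|R\|\le\theta^2$, so
$$V^\dagger V\le1+2t\,v\cdot\bar P+6\theta^2 .$$
Take the expectation in $\psi$ and use $1+y\le e^y$. If $\theta>1$, use $\|V\psi\|^2\le e^{2\theta}$ and $2t\,v\cdot x\ge-2\theta$. ∎

## Appendix B: A protocol that attains the constant

**Theorem 10.** *Let $0<\eta\le1/100$ and $\tau,\epsilon>0$. Suppose $\kappa_\tau(u)\le\Gamma$ for all $u\in\Theta$, and put $Q=\max\{n,\Gamma,1/\eta\}$. There is a protocol with error $(1+\eta)\epsilon$ throughout $\Theta$ and*
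$$T\le(1+5\eta)\Gamma/\epsilon,\qquad L\le T/\tau+Q^C .$$

We first construct a single experiment that refines a rough estimate.

**Lemma 11.** *Under the same assumptions, let $u_0\in\overline\Theta$ and $0<R\le2Q^4d$, and put $T_0=\Gamma\sqrt n/d$. There is an experiment of duration $t\le(1+4\eta)T_0$, with at most $t/\tau+Q^C$ runs, whose output lies in $\overline\Theta\cap(u_0+R\mathbb B)$. If $u$ lies in this set, then $\mathbb E\|\tilde u-u\|^2\le(1+\eta)d^2$.*

*Proof—* Choose $u_1\in\Theta$ within distance $R$ of $u_0$. All profiles are taken at $u_1$. Write $\delta=u-u_1$, so that $\|\delta\|\le2R$. Let $\tau_0=\min\{\tau,Q^{-C_1}T_0\}$, where $C_1$ is a large universal constant.

*Choice of runs.* By Eqs. (1) and (2), there is an average $\mathcal K=\sum_jp_j\mathcal N_{r_j}$ of runs with durations in $[\tau_0,2\tau_0]$ such that $\sqrt{\lambda(\mathcal K)}\le(1+\eta)\Gamma\sqrt n$. By Eq. (3), $\eta\mathcal K$ contains a ball of radius $\zeta=\eta/(4\Gamma\sqrt n)$.

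Draw $J$ runs independently from $p$, and let $\mathcal K'$ be the uniform average of their bodies. On the unit sphere, each support function is bounded by $\sqrt n$ and is $\sqrt n$-Lipschitz. Hoeffding's inequality and a net of the sphere show that $\mathcal K\subset\mathcal K'+\zeta\mathbb B$ with positive probability, for some $J=\mathcal O(n^2\zeta^{-2}\log(n/\zeta))$. Fix such a sample. Note that $J$ is bounded by a power of $Q$ that does not depend on $C_1$.

Since $\mathcal K=(1-\eta)\mathcal K+\eta\mathcal K$, cancellation shows that $\mathcal K'$ contains a translate of $(1-\eta)\mathcal K$. Thus $\sqrt{\lambda(\mathcal K')}\le(1+3\eta)\Gamma\sqrt n$.

Use each sampled run $r$ exactly $\lceil(1+3\eta)T_0/(Jt_r)\rceil$ times, and index the resulting list by $l$. Its total duration is
$$t\le(1+3\eta)T_0+2J\tau_0\le(1+4\eta)T_0 .$$
The list has at most $t/\tau_0\le t/\tau+2Q^{C_1}$ entries. The body $\mathcal Y=\sum_lt_l\mathcal N_l$ contains a translate of $(1+3\eta)T_0\mathcal K'$, so $\lambda(\mathcal Y)\le d^2$.

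*Probe state.* Let $\varphi$ be the normalized Dirichlet ground state of $\mathcal Y$, extended by zero. For each $y\in\mathcal Y$, choose purified input states $\psi_l(y)$ whose profiles satisfy $\sum_lt_lx_l(y)=y$. These choices form the fibre over $y$ of a continuous map on a compact metric space, so they can be made measurably. Prepare
$$\int dy\,\varphi(y)\,|y\rangle\bigotimes_l|\psi_l(y)\rangle .$$
For each $l$, swap register $l$ into the system and run ancilla, apply run $l$, swap it out, and apply the known unitary $U_l(u_1)^\dagger$.

By Eq. (4) and a telescoping product, the overlap of the result with
$$\int dy\,\varphi(y)\,e^{-i\delta\cdot y}\,|y\rangle\bigotimes_l|\psi_l(y)\rangle\tag{6}$$
differs from one by at most
$$\Delta=n\|\delta\|^2\sum_lt_l^2\le16nR^2\tau_0T_0\le64\,Q^{12-C_1}.$$
The trace distance between the two states is at most $\sqrt{2\Delta}$.

*Readout.* Undo the $y$-controlled preparation of the registers, and measure the observable $i\nabla_y$. On the state (6), the outcome is $\delta+\xi$ with
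$$\mathbb E\|\xi\|^2=\int\|\nabla\varphi\|^2\le d^2 .$$
Add $u_1$ and project onto the convex set $\overline\Theta\cap(u_0+R\mathbb B)$. This does not increase the distance to $u$, and it bounds that distance by $2R$.

On the actual state, the mean squared error is therefore at most $d^2+4R^2\sqrt{2\Delta}$. For large $C_1$ this is at most $(1+\eta/2)d^2$. Rounding the outcome to a fine grid before projecting makes the outcome set countable, at an additional cost below $\eta d^2/2$. ∎

*Proof of Theorem 10—* Start from any point of $\Theta$. Put $R_j=2^{1-j}\sqrt n$, and let $j_*\ge0$ be the first index with $R_j\le2Q^4\epsilon\sqrt n$.

In round $j<j_*$, apply Lemma 11 around the current estimate with $R=R_j$ and $d=R_j/24$. Repeat it
$$k_j=\lceil40(\ln Q+j_*-j)\rceil$$
times. Select an output that is within $R_j/3$ of more than half of the outputs, or the first output if there is none.

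Suppose the current estimate is within $R_j$ of $u$. By Markov's inequality, each output is within $R_j/6$ of $u$ with probability at least $7/8$. Except with probability $e^{-k_j/4}$, more than half of them are. In that case the selected output is within $R_j/2=R_{j+1}$ of $u$.

Finish with one application of Lemma 11, with $R=R_{j_*}$ and $d=\epsilon\sqrt n$.

Round $j$ moves the estimate by at most $R_j$. If it is the first round to fail, the final distance to $u$ is therefore at most $3R_j$. Hence
$$\mathbb E\|\tilde u-u\|^2\le(1+\eta)n\epsilon^2+\sum_{j<j_*}9R_j^2e^{-k_j/4}\le(1+2\eta)n\epsilon^2 .$$

For $j<j_*$ we have $R_j>2^{j_*-j}Q^4\epsilon\sqrt n$. The preliminary rounds thus take time at most
$$\sum_{j<j_*}\frac{25k_j\Gamma\sqrt n}{R_j}\le\frac{1025(\ln Q+2)\,\Gamma}{Q^4\epsilon}\le\frac{\eta\Gamma}\epsilon ,$$
where we used $Q\ge100$. The last experiment takes time at most $(1+4\eta)\Gamma/\epsilon$. ∎

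## Appendix C: The matching lower bound

### C.1 A bound at finite precision

**Theorem 12.** *Let $0<\eta\le1/100$ and $Q\ge\max\{n,\epsilon T,1/\eta\}$. Suppose a protocol of cost $T$, with at most $L$ runs per experiment, has error $\epsilon$ throughout $u_0+Q^{10}\epsilon\,\mathbb B$. Then*
$$\kappa_\tau(u_0)\le(1+16\eta)\,\epsilon T,\qquad\tau=\frac1{Q^{15}L\epsilon}.$$
*The bound is witnessed by an average over pieces of runs from a single branch of the protocol.*

*Proof—* All profiles are taken at $u_0$. Set
$$\sigma=Q^4\epsilon,\qquad\tau'=\frac1{Q^{12}\epsilon},\qquad\zeta=\frac\eta{\epsilon\sqrt n},\qquad\alpha=6n\tau'T .$$
Since $Q\ge100$, we have $\alpha\sigma^2\le6nQ^{-3}\le1/(4n)$.

*Step 1: a Gaussian prior.* Draw $\delta=u-u_0$ from the centered Gaussian with covariance $\sigma^2I$. Project each estimate onto the ball $u_0+Q^{10}\epsilon\,\mathbb B$. For $u$ inside the ball this does not increase the error. For $u$ outside it, the distance to the estimate is at most $2\|\delta\|$.

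Using $\mathbb E\|\delta\|^4\le3n^2\sigma^4$, the mean squared error over the prior satisfies
$$\mathcal R\le n\epsilon^2+\frac{4\,\mathbb E\|\delta\|^4}{Q^{20}\epsilon^2}\le(1+\eta)n\epsilon^2 .\tag{7}$$

*Step 2: a body for each branch.* We assign a convex set $\mathcal Y_e$ to each experiment $e$, according to its duration $t_e$.

- If $t_e<\tau'$, let $\mathcal Y_e$ be the single point $t_ex$, where $x$ is the profile of the initial state over the whole experiment.
- If $t_e\ge\tau'$, cut each run of duration at least $\tau$ into pieces with durations in $[\tau,2\tau]$. Keep each shorter run as one piece. Let $\mathcal Y_e=\sum_jt_j\mathcal N_j$, summed over the pieces.

In the first case, apply Eq. (5) to the whole experiment. In the second, maximize Eq. (5) over $\psi$ for each piece and multiply the resulting operator norms. Every piece is shorter than $\tau'$. In both cases, with $z=\delta+iv$,
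$$\|U_e(u_0+z)\psi_e\|^2\le\exp\big(2h_{\mathcal Y_e}(v)+6n\tau't_e\|z\|^2\big).\tag{8}$$

For a leaf $m$, let $\mathcal Y_m$ be the sum of the $\mathcal Y_e$ along its branch, and write $h_m$ for its support function. Define the amplitude
$$A_m(z)=\bigotimes_eE_{e,m}^{1/2}\,U_e(u_0+z)\psi_e ,$$
where $E_{e,m}$ is the POVM element leading from $e$ towards $m$. This function is entire, with norm at most $e^{T\|z\|_1}$. For real $z$, its squared norm is the probability of $m$.

The squared norms of the factors at a node sum, over outcomes, to the left side of Eq. (8). Divide each by the right side, and sum from the leaves to the root. Since every branch has duration at most $T$,
$$\sum_me^{-2h_m(v)}\|A_m(\delta+iv)\|^2\le e^{\alpha(\|\delta\|^2+\|v\|^2)} .\tag{9}$$

*Step 3: confinement of the Fourier transform.* Let
$$G(z)=(2\pi\sigma^2)^{-n/4}e^{-z\cdot z/(4\sigma^2)},\qquad\varphi_m(y)=(2\pi)^{-n/2}\int d\delta\,G(\delta)A_m(\delta)\,e^{i\delta\cdot y}.$$
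By Plancherel's theorem, $\|\varphi_m(y)\|^2$ is a probability density for the pair $(m,y)$.

The Gaussian decay allows us to shift the contour, so $e^{v\cdot y}\varphi_m(y)$ is the transform of $(GA_m)(\delta+iv)$. Plancherel's theorem and Eq. (9) give
$$\mathbb E\,e^{2(v\cdot y-h_m(v))}\le(1-2\alpha\sigma^2)^{-n/2}\,e^{(\alpha+1/(2\sigma^2))\|v\|^2}\le2e^{\|v\|^2/\sigma^2}.$$
For a unit vector $\omega$, take $v=\frac12\zeta\sigma^2\omega$. Markov's inequality yields
$$\Pr[\omega\cdot y-h_m(\omega)\ge\zeta/2]\le2e^{-\zeta^2\sigma^2/4}\le2e^{-Q^5/4}.\tag{10}$$

Suppose $d=\operatorname{dist}(y,\mathcal Y_m)\ge\zeta$. The function $\omega\mapsto\omega\cdot y-h_m(\omega)$ takes the value $d$ at some unit vector. Its Lipschitz constant is at most
$$d+\operatorname{diam}\mathcal Y_m\le d+2T\sqrt n\le3Q^3d .$$
It is therefore at least $\zeta/2$ at some point of a fixed $1/(6Q^3)$-net of the sphere. Such a net exists with at most $(18Q^3)^n$ points. A union bound over Eq. (10) gives
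$$p:=\Pr[\operatorname{dist}(y,\mathcal Y_m)\ge\zeta]\le2(18Q^3)^Qe^{-Q^5/4}\le\eta^4 .\tag{11}$$

*Step 4: the error as a kinetic energy.* Let $u_0+\tilde\delta_m$ be the estimate at leaf $m$, and put $f_m(y)=e^{-i\tilde\delta_m\cdot y}\varphi_m(y)$. Plancherel's theorem gives
$$\sum_m\int\|\nabla f_m\|^2=\mathcal R .$$

Let $\chi_m$ be a $1/\zeta$-Lipschitz function with values in $[0,1]$, equal to one on $\mathcal Y_m+\zeta\mathbb B$ and to zero outside $\mathcal Y_m+2\zeta\mathbb B$. Then
$$\sum_m\int\|\chi_mf_m\|^2\ge1-p,\qquad\Big(\sum_m\int\|\nabla(\chi_mf_m)\|^2\Big)^{1/2}\le\sqrt{\mathcal R}+\frac{\sqrt p}\zeta .$$
Some leaf has a Rayleigh quotient no larger than the ratio of these sums. By Eqs. (7) and (11), this leaf satisfies
$$\sqrt{\lambda(\mathcal Y_m+2\zeta\mathbb B)}\le(1+2\eta)\,\epsilon\sqrt n .\tag{12}$$

*Step 5: removal of short runs.* Let $\mathcal K=\sum_jt_j\mathcal N_j$, summed over the pieces in $\mathcal Y_m$ of duration at least $\tau$.

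Experiments with $t_e<\tau'$ only translate $\mathcal Y_m$. In any other experiment, runs shorter than $\tau$ last at most $L\tau\le Q^{-3}t_e$ in total. Over the whole branch, their contribution lies in a ball of radius $Q^{-3}T\sqrt n\le\zeta$. So $\mathcal Y_m+2\zeta\mathbb B$ lies in a translate of $\mathcal K+3\zeta\mathbb B$.

Equation (12) and Lemma 7 now give $\sqrt{\lambda(\mathcal K)}\le(1+16\eta)\epsilon\sqrt n$. Dividing $\mathcal K$ by $\sum_jt_j\le T$ produces an average admissible in Eq. (1), with the stated bound. ∎

### C.2 Proof of Theorem 1

Suppose $L\epsilon\to0$, and consider protocols whose overheads converge to a finite $\Gamma$ along a sequence $\epsilon\to0$. Fix $u_0\in\Theta$ and $\eta$. In Theorem 12 we may keep $Q$ fixed. The ball eventually lies in $\Theta$, and $\tau\to\infty$. Thus $\kappa_\infty(u_0)\le(1+16\eta)\Gamma$. Letting $\eta\to0$ and maximizing over $u_0$ gives $\liminf\epsilon T^*\ge\kappa$.

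If $\kappa<\infty$, apply Theorem 10 with $\Gamma=\kappa$, with $\epsilon/(1+\eta)$ in place of $\epsilon$, and with $\tau$ larger than the total time. The required $L$ is independent of $\epsilon$, so it is eventually available when $L\to\infty$. Letting $\eta\to0$ gives $\limsup\epsilon T^*\le\kappa$. ∎

### C.3 Static controls

**Lemma 13.** *Let the allowed runs have any duration and a constant control from a compact set of Hermitian matrices. Let $\mathcal S(H_c)$ be the set of profiles of states that commute with $H(u)+H_c$. Then*
$$\kappa_\infty(u)=\inf\sqrt{\frac1n\,\lambda\Big(\sum_jp_j\,\mathcal S(H_{c,j})\Big)} .$$

*Proof—* Every run with control $H_c$ has $\mathcal N_r\supset\mathcal S(H_c)$. This proves "$\le$".

For the converse, fix $\zeta>0$. We claim that every sufficiently long run satisfies $\mathcal N_r\subset\mathcal S(H_c')+\zeta\mathbb B$ for some allowed $H_c'$.

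If not, compactness gives runs with durations $t_k\to\infty$ and controls $H_{c,k}\to H_c$, each with a profile farther than $\zeta$ from $\mathcal S(H_c)$. The corresponding time-averaged states satisfy
$$\|[H(u)+H_{c,k},\bar\rho_k]\|\le2/t_k .$$
Any limit point of these states commutes with $H(u)+H_c$, which is a contradiction.

An average of sufficiently long runs therefore lies in $\mathcal K+\zeta\mathbb B$, for some average $\mathcal K$ of stationary sets. If $\kappa_\infty(u)$ is finite, apply Lemma 7 to nearly optimal averages and let $\zeta\to0$. ∎

## Appendix D: Learning and ergodicity

### D.1 Formal statement and proof of Theorem 2

A set $\mathcal K\subset[-1,1]^n$ *stores $k$ bits with margin $\gamma$* if there are $k$ coordinates and thresholds $\theta_a$ with the following property. For every choice of signs $s_a$, some $x\in\mathcal K$ has $s_a(x_a-\theta_a)\ge\gamma$ on all those coordinates. Let $k(\gamma)$ be the largest such $k$.

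We use a theorem of Mendelson and Vershynin [18, Theorem 1]. For $0<s<1$, let $M(s)$ be the largest size of a subset of $\mathcal K$ that is $s$-separated in the metric $\|\cdot\|/\sqrt n$. Then
$$\ln M(s)\le C\,k(cs)\ln(2/s).\tag{13}$$

**Theorem 14.** *Assume the hypotheses of Theorem 12 with $\eta=1/100$, and put $\Gamma=\epsilon T$. Some run of the protocol contains a piece $r$ of duration at least $1/(Q^{15}L\epsilon)$ such that $\mathcal N_r(u_0)$ stores at least $cn/\Gamma^2$ bits with margin $c/\Gamma$.*

*Proof—* Theorem 12 and Lemma 8 give an average of such pieces with width at least $n/(4\Gamma)$. By additivity, one piece has $w=w(\mathcal N_r)\ge n/(4\Gamma)$.

Dudley's entropy bound, with the chaining stopped at scale $s_0\le1/2$, reads
$$w\le C_0s_0n+C_0\sqrt n\int_{s_0}^1\sqrt{\ln M(s)}\,ds ,$$
where $C_0\ge1$ is universal. Choose $s_0=w/(2C_0n)$, which is at most $1/2$ because $w\le n$. The function $k$ is nonincreasing and $\int_0^1\sqrt{\ln(2/s)}\,ds$ is finite. Equation (13) therefore gives
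$$w\le C\sqrt{n\,k(cs_0)} .$$
Hence $k(c/\Gamma)\ge cn/\Gamma^2$ after adjusting $c$. ∎

### D.2 Formal statement and proof of Theorem 3

For a Hamiltonian on $N$ qubits, let $\rho_\beta$ be its Gibbs state at inverse temperature $\beta\in\mathbb R$, and let $x_\beta$ be the profile of $\rho_\beta$. A state with expectation values $x$ is $\gamma$-thermal if $\|x-x_\beta\|\le\gamma\sqrt n$ for some $\beta$.

**Lemma 15.** *For any Hamiltonian on $N$ qubits, there are at most $4nN$ points of $[-1,1]^n$ such that every $x_\beta$ is within distance $1$ of one of them.*

*Proof—* Write $S_\beta$ and $E_\beta$ for the entropy and mean energy. For $0\le\beta\le\beta'$, the relative entropy satisfies
$$D(\rho_{\beta'}\|\rho_\beta)=S_\beta-S_{\beta'}+\beta(E_{\beta'}-E_\beta)\le S_\beta-S_{\beta'} .$$
Pinsker's inequality gives $\|x_\beta-x_{\beta'}\|^2\le2n\,|S_\beta-S_{\beta'}|$.

Divide the entropy range $[0,N\ln2]$ into at most $2nN$ intervals of length at most $1/(2n)$. Choose one Gibbs profile from each interval that is attained. Negative $\beta$ is treated by reversing the sign of the Hamiltonian. ∎

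**Theorem 16.** *Consider the static controls of Lemma 13, acting on the $N$ qubits, and fix $u$.*

*(a) Suppose $\kappa_\infty(u)\le\Gamma$. For some control, the eigenspaces of $H(u)+H_c$ that contain a state that is not $1/(8\Gamma)$-thermal have total dimension at least $e^{n/(576\Gamma^2)}-4nN$.*

*(b) Suppose that in each run of duration at least $\tau$, every profile lies within $\gamma\sqrt n$ of the convex hull of that run's Gibbs profiles. Then*
$$\kappa_\tau(u)\ge c\,\min\Big\{\frac1\gamma,\sqrt{\frac n{\ln(4nN)}}\Big\}.$$

Part (a) and the lower bound of Theorem 1 give Theorem 3. Part (b) and Theorem 12 give its finite-time version.

*Proof—* (a) By Lemmas 8 and 13, some control has $w(\mathcal S)\ge n/(4\Gamma)$. Put $\gamma=1/(8\Gamma)$. Let $\mathcal D$ be the sum of the eigenspaces in the statement, and let $M$ be its dimension.

Let $B_a$ be the direct sum of two matrices: the compression of $P_a$ to $\mathcal D$, and the diagonal matrix of $a$-th coordinates of the points from Lemma 15. Then $\|B_a\|\le1$, and $B_a$ has dimension at most $M+4nN$.

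The set $\mathcal S$ is the convex hull of the profiles of eigenvectors. Each eigenvector either lies in $\mathcal D$ or is $\gamma$-thermal. Therefore
$$h_{\mathcal S}(g)\le\lambda_{\max}\Big(\sum_ag_aB_a\Big)+(\gamma\sqrt n+1)\|g\| .$$
For Hermitian matrices of dimension $D$, the Gaussian series bound [19] states that
$$\mathbb E\,\lambda_{\max}\Big(\sum_ag_aB_a\Big)\le\Big(2\,\Big\|\sum_aB_a^2\Big\|\ln D\Big)^{1/2}.$$
It follows that
$$w(\mathcal S)\le\gamma n+3\sqrt{n\ln(M+4nN)} .\tag{14}$$
Comparison with $w(\mathcal S)\ge n/(4\Gamma)$ proves (a).

(b) The same argument with $M=0$ gives Eq. (14) for each $\mathcal N_r$ of duration at least $\tau$. Additivity of the width and Lemma 8 complete the proof. ∎

### D.3 Formal statement and proof of Theorem 4

Suppose the support of each $P_a$ meets those of at most $\mathfrak d$ other terms. Let $x_\beta(u)$ be the Gibbs profile of $H(u)$.

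We use the high-temperature Jacobian bound of Haah, Kothari and Tang [20, Section 4]. There is $\beta>0$, depending only on $\mathfrak d$, such that
$$\Big\|I+\beta^{-1}\frac{\partial x_\beta}{\partial u}\Big\|\le\frac12\qquad\text{on }[-2,2]^n .\tag{15}$$
Their bound is in the $\infty\to\infty$ norm, which dominates the spectral norm of this symmetric matrix. Halving $\beta$ extends their coefficient range from $[-1,1]$ to $[-2,2]$.

**Theorem 17.** *Allow the static controls $\sum_aq_aP_a$ with $q\in[-b,b]^n$, where $0<b\le1$. Then $\kappa_\infty(u)\le C\sqrt n/(\beta b)$ for every $u\in\Theta$. The bound is witnessed by an average of the segments $[0,x_\beta(u+q)]$.*

*Proof—* The maximally mixed state and the Gibbs state are stationary. So the stationary set for the control $q$ contains the segment $[0,x_\beta(u+q)]$.

Take $q$ uniform in $[-b,b]^n$. For a unit vector $v$, put $f(q)=v\cdot x_\beta(u+q)$ and $f^\circ=f-\mathbb Ef$. The Minkowski average of the segments has support function $\frac12\mathbb Ef+\frac12\mathbb E|f|$ at $v$. The first term is linear in $v$ and describes a translation. We bound the second from below.

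By Eq. (15), $\nabla f=-\beta(v+\xi)$ with $\|\xi\|\le1/2$. The Poincaré inequality on the cube gives
$$\big(\mathbb E|f^\circ|^2\big)^{1/2}\le\frac{2b}\pi\cdot\frac{3\beta}2\le\beta b .$$
Integration by parts gives $\mathbb E[q_af]=\frac12\mathbb E[(b^2-q_a^2)\,\partial_af]$. Hence
$$-\mathbb E[f^\circ\,v\cdot q]\ge\beta\Big(\frac{b^2}3-\frac{b^2}4\Big)=\frac{\beta b^2}{12}.$$

Since $\mathbb E(v\cdot q)^4\le b^4$, the Cauchy–Schwarz inequality shows that the event $|v\cdot q|>24b$ contributes at most $\beta b^2/24$ to this expectation. The complementary event contributes at most $24b\,\mathbb E|f^\circ|$. Therefore
$$\mathbb E|f|\ge\tfrac12\mathbb E|f^\circ|\ge\frac{\beta b}{1152}.$$

This holds for every $v$, so the average contains a ball of radius $c\beta b$. Riemann sums converge uniformly on the unit sphere, so a finite average does too, with a smaller $c$. That ball contains a cube of side $2c\beta b/\sqrt n$. A cube of side $s$ has $\lambda=n\pi^2/s^2$, which gives the result. ∎

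## Appendix E: Examples

**Continuous control.** Every profile in every control model belongs to
$$\mathcal N_{\max}=\{(\mathrm{Tr}\,\rho P_a)_a:\ \rho\text{ a state}\}.$$
The control $H_c=-H(u)$ makes every state stationary. Both continuous control and unrestricted control therefore have $\kappa=\sqrt{\lambda(\mathcal N_{\max})/n}$.

**One qubit.** Take $P=(X,Y,Z)$ and static control fields of Euclidean norm at most $b$. If $b\ge\|u\|$, the field can be cancelled and the stationary set is the Bloch ball. Then $\lambda=\pi^2$ and $\kappa_\infty=\pi/\sqrt3$.

If $b<\|u\|$, every stationary set is a diameter of the Bloch ball. Any average of diameters has the Gaussian width of a ball of radius $1/2$. The Urysohn and Faber–Krahn inequalities give $\lambda\ge4\pi^2$, so $\kappa_\infty\ge2\pi/\sqrt3$.

**An XX chain.** Take an open chain with known nonzero hoppings, unknown fields $P_a=Z_a$, and a compact set of static on-site $Z$ controls. The one-particle Hamiltonian is tridiagonal and has simple spectrum. Call its normalized modes $\phi_k$.

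In a stationary state the one-particle density matrix is diagonal in these modes. The stationary profiles are thus
$$x_a=1-2\sum_k\nu_k|\phi_k(a)|^2,\qquad\nu\in[0,1]^n .$$
This set is a sum of segments, with width $\sqrt{2/\pi}\sum_k\|\phi_k\|_4^2$. Lemmas 8 and 13 give
$$\kappa_\infty(u)\ge\frac13\inf_{H_c}\Big(\frac1n\sum_k\|\phi_k\|_4^2\Big)^{-1}.$$
If every allowed control gives modes with $\|\phi_k\|_4^4=\mathcal O(1/\ell)$, then $\kappa_\infty(u)=\Omega(\sqrt\ell)$.
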